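# Unlabeled data can improve the rate in correctly specified linear extremile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Yu (2023) obtain a linear extremile regression by taking all conditional quantiles to be linear. With a fixed, known basis for the quantile coefficients, their estimator is $\sqrt n$-consistent, and unlabeled covariates help it only under misspecification. We study the slopes when the basis is replaced by a known tail bound of index $\kappa\in(0,1)$, $\kappa\neq1/2$. In fixed dimension, for nondegenerate covariates with finite variance, we bound the diameter of honest confidence sets from above and below. The bounds match at location-shift laws with Student-type errors, up to constant factors in the diameter and in the total sample size. They depend on how far the labeled and unlabeled covariates reach from their mean. At such a fixed law, with $\kappa>1/2$ and a fixed extremile level, diameter $n^{-1/2}$ is impossible with $O(n)$ unlabeled points. Under a doubling condition, it is attainable exactly when the reach is at least of order $\sqrt n$. For $\kappa>1/2$ and fixed levels of at least $2/3$, we also construct a correctly specified family of growing dimension $d$ in which unlabeled data lower the minimax estimation rate from $(d/n)^{1-\kappa}(\log n)^{1/2-\kappa}$ to $\sqrt{d/n}$.

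## 1. Introduction

Losses in finance and insurance are often heavy-tailed, and a useful risk measure should respond to the size of the largest ones. The extremiles of Daouia, Gijbels and Stupfler (2019, 2022) do so. If $q_u(x)$ is the $u$-th quantile of $Y$ given $X=x\in\mathbb R^d$, the conditional extremile of order $\tau\in[1/2,1)$ is
$$
\xi_\tau(x)=\int_0^1q_u(x)J(u)\,du,\qquad J(u)=ru^{r-1},\qquad r=\frac{\log(1/2)}{\log\tau}. \tag{1.1}
$$
Levels below $1/2$ are obtained by changing the sign of $Y$.

Jiang and Yu (2023), and later Jiang, Yu and Wang (2025), assume that $q_u(x)=\gamma_0(u)+x^\top\gamma_1(u)$ for every $u$. Then $\xi_\tau$ is linear, with slope
$$
\beta=\int_0^1\gamma_1(u)J(u)\,du. \tag{1.2}
$$
They also assume that $\gamma=(\gamma_0,\gamma_1)$ lies in the span of finitely many known functions, and they prove $\sqrt n$-consistency. Their semi-supervised estimator follows Song, Lin and Zhou (2023). When the model is correct, it has the same limiting variance as the supervised estimator.

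This agrees with a general principle that unlabeled data do not improve a correctly specified regression (Chakrabortty and Cai, 2018; Azriel et al., 2022). The most general version we know is Corollary 3.3 of Xu, Witten and Shojaie (2025). It concerns efficiency bounds when the law of $X$ and the law of $Y$ given $X$ are modeled separately. Exceptions are known in high-dimensional linear regression, where information on the covariance of $X$ helps to remove bias (Cai and Guo, 2017; Chen and Zhang, 2023). Gains are also known when a link between the two laws is added as an assumption (Singh, Nowak and Zhu, 2008; Balcan and Blum, 2010; see Göpfert et al., 2019).

The model of Jiang and Yu already contains such a link: its quantile planes cannot cross on the convex hull of the covariates. This constraint is classical (Koenker, 2005) and has been used in fitting by Bondell, Reich and Wang (2010) and Yang and Tokdar (2017). Closest to our argument, Szendrei, Bhattacharjee and Schaffer (2024) show that imposing it on an artificially enlarged domain shrinks the slopes towards a common value. Unlabeled covariates enlarge the domain on which the constraint is known to be true. We are not aware of earlier bounds on the resulting gain.

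Let there be $n$ labeled and $N$ unlabeled observations, and put $m=n+N$. We drop the basis and assume a known tail bound of index $\kappa\neq1/2$. Our contributions are the following.

(i) In fixed dimension we construct a confidence set for the slopes that is valid in finite samples. For nondegenerate covariates with finite variance, a fixed $\tau$ and $\kappa>1/2$, its diameter is at most of order
$$
n^{-1/2}\max\{1,\sqrt n/R\}^{2\kappa-1}, \tag{1.3}
$$
where $R$ is the distance reached in every direction by a number of covariates proportional to $m$. At location-shift laws with Student-type errors, no honest set does better, up to constants. Both bounds extend to $\kappa<1/2$ and hold uniformly in $\tau$ (Theorems 3.1 and 3.2).

(ii) For $\kappa>1/2$ and a fixed $\tau\ge2/3$, we give a correctly specified family of growing dimension in which unlabeled data improve the ordinary minimax rate by a power of $n$. We find this rate for every $N$, up to logarithmic factors (Theorem 4.1).

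Informally, (1.3) balances two errors. Estimating the slopes at levels between $t$ and $1-t$ costs $n^{-1/2}t^{1/2-\kappa}$. Because the planes do not cross, extrapolating to the remaining levels costs only $t^{1-\kappa}/R$. The two agree at $t=R^2/n$.

Section 2 describes the model and the fitting criterion. Section 3 treats fixed dimension, Section 4 gives the example in growing dimension, and Section 5 concludes. The proofs are in the Appendix.

## 2. Linear extremile regression without a basis and its estimation method

### 2.1 The model

Fix $\kappa\in(0,1)$ with $\kappa\ne1/2$. Write $p=d+1$, $x^\circ=(1,x^\top)^\top$, and $|\cdot|$ for the Euclidean norm. For a curve $g=(g_0,g_1)\in L^1((0,1);\mathbb R^p)$, put $q^g_u(x)=g(u)^\top x^\circ$. The true curve is $\gamma$, and $q_u=q_u^\gamma$. Let $\mathcal P_\kappa$ be the class of laws satisfying the following condition.

**C1:** The law $G$ of $X$ has a finite mean $\mu$ and is not concentrated on a hyperplane. We have $Y=q_U(X)$, where $U$ is uniform on $(0,1)$ and independent of $X$. The map $u\mapsto q_u(x)$ is nondecreasing for each $x$ in the support of $G$, and
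$$
q_{1-t}(\mu)-q_t(\mu)\le t^{-\kappa},\qquad 0<t\le1/2. \tag{2.1}
$$

**Remark 2.1.** Apart from (2.1) and the conditions on $G$, this says only that all conditional quantiles are linear. No density is required. The constant 1 in (2.1) fixes the unit of $Y$, and $\kappa>1/2$ allows infinite variance.

Let $\Pi$ be an orthogonal projection. Suppose the convex hull of the support of $G$ contains $\{z+\Pi w:|w|\le\rho\}$. For $u>u'$, the affine function $q_u-q_{u'}$ is nonnegative on this ball. Therefore
$$
|\Pi\{\gamma_1(u)-\gamma_1(u')\}|\le\{q_u(z)-q_{u'}(z)\}/\rho. \tag{2.2}
$$
Since $\mu$ is interior to the hull, (2.1) and (2.2) show that $\gamma$ is integrable.

Write $\langle u\rangle=\min(u,1-u)$. Motivated by (2.2), let $\Gamma_\Lambda(\Pi,\rho)$ be the set of curves $g$ with
$$
|\Pi\{g_1(u)-g_1(u')\}|\le\frac\Lambda\rho\min(\langle u\rangle,\langle u'\rangle)^{-\kappa}\quad\text{for almost all }(u,u').
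$$

### 2.2 Estimation method

Let $(X_i,Y_i)$, $i\le n$, be the i.i.d. labeled sample, with covariate mean $\bar X$. Let $X_{n+1},\dots,X_m$ be further independent draws from $G$. We assess a curve through the signs of its residuals on half-spaces, as in regression depth (Rousseeuw and Hubert, 1999) and in the finite-sample inference of Chernozhukov, Hansen and Jansson (2009).

For $j\ge1$, put $t_j=2^{-j}$ and $I_j=\{u:t_j/2<\langle u\rangle\le t_j\}$. These sets partition $(0,1)$, and $I_j$ has measure $t_j$. Let $Z_j(g)$ be the smallest $e\ge0$ such that
$$
\sum_{i\le n,\,X_i\in H}[\mathrm I\{Y_i<q_u^g(X_i)\}-u]\le ne,\qquad
\sum_{i\le n,\,X_i\in H}[u-\mathrm I\{Y_i\le q_u^g(X_i)\}]\le ne \tag{2.3}
$$
for every set $H=\{x:v^\top x^\circ>0\}$, $v\in\mathbb R^p$, and almost every $u$ with $\langle u\rangle\le2t_j$. For $\rho>0$, the fitting criterion is
$$
T_\rho(g)=\sum_{j\ge1}t_j^{1/2-\kappa}Z_j(g)+\sum_{j\ge1}re^{-rt_j/2}t_j^{-\kappa}\min\{Z_j(g),t_j/\rho\}. \tag{2.4}
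$$

### 2.3 Finite sample properties

Put $\sigma=\sqrt{p/n}$ and define the rate function
$$
\omega(\rho)=\sigma+\frac{r^\kappa}{\rho}\min\{1,r\sigma^2\rho^2\}^{\min(1/2,\,1-\kappa)}. \tag{2.5}
$$
It is nonincreasing, and $\omega(c\rho)\le\omega(\rho)/c$ for $0<c\le1$. For fixed $\tau$ and $\kappa>1/2$,
$$
\omega(\rho)\asymp\sigma\max\{1,(\sigma\rho)^{-1}\}^{2\kappa-1}. \tag{2.6}
$$

The first proposition says that the criterion is small at the true curve.

**Proposition 2.1.** *Under C1 there is a constant $C_0$, depending only on $\kappa$, such that*
$$
E\{Z_1(\gamma)\mid X_1,\dots,X_m\}\le C_0\sigma,\qquad E\{T_\rho(\gamma)\mid X_1,\dots,X_m\}\le C_0\omega(\rho).
$$
*Here $\rho>0$ may depend on the covariates.*

The second is deterministic. It says that a constrained curve with a small criterion has nearly the correct extremile slope.

**Proposition 2.2.** *Assume C1. Let $\lambda\in(0,1)$, $\rho\ge\lambda$ and $\gamma,g\in\Gamma_\Lambda(\Pi,\rho)$. Put $\Delta=g-\gamma$ and $D_j=Z_j(g)+Z_j(\gamma)$. Suppose that*

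*(a) for every $v\in\mathbb R^p$, at least $4\lambda n$ labeled points satisfy $|v^\top X_i^\circ|\ge\lambda|v|$;*

*(b) $q_{1-t}(\bar X)-q_t(\bar X)\le\Lambda t^{-\kappa}$ for $0<t\le1/2$;*

*(c) $D_1<\lambda/8$.*

*Then, with $C$ depending only on $(\kappa,\lambda,\Lambda)$,*
$$
\int_{I_1}|\Delta|\le CD_1,\qquad\int_{I_j}|\Pi\Delta_1|\le C\big[t_jD_1+t_j^{-\kappa}\min\{D_j,t_j/\rho\}\big], \tag{2.7}
$$
$$
\int_0^1|\Pi\Delta_1|J\le C\{T_\rho(g)+T_\rho(\gamma)\}. \tag{2.8}
$$

## 3. Semi-supervised learning in fixed dimension

### 3.1 The target parameter

Split the covariates as $X=(X^{(1)},X^{(2)})$ with $X^{(1)}\in\mathbb R^k$, $1\le k\le d$. The target is the corresponding block $\beta^{(1)}$ of (1.2), so $k=d$ gives the whole slope vector. In this section $\Pi$ projects onto the first block.

A confidence set is *honest* if it contains $\beta^{(1)}$ with probability at least $1-\alpha$ under every law in $\mathcal P_\kappa$. Following Low (1997), we ask how small an honest set can be at a given law. The answer involves the *reach* of the covariates,
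$$
R(s)=\inf\big\{\rho>0:\ P\{v^\top(X^{(1)}-\mu^{(1)})>\rho\}\le1/s\text{ for some unit }v\in\mathbb R^k\big\}.
$$

### 3.2 A semi-supervised confidence set

Let $\hat R$ be the largest $\rho\ge0$ for which the convex hull of $X_1,\dots,X_m$ contains $\{\bar X+\Pi w:|w|\le\rho\}$. The unlabeled data enter only through $\hat R$. If $\hat R=0$, take $\hat{\mathcal C}=\mathbb R^k$. Otherwise take
$$
\hat{\mathcal C}=\Big\{\int_0^1g_1^{(1)}J:\ g\in\Gamma_{3p/\alpha}(\Pi,\hat R),\ \ Z_1(g)\le\frac{3C_0\sigma}\alpha,\ \ T_{\hat R}(g)\le\frac{3C_0\omega(\hat R)}\alpha\Big\}. \tag{3.1}
$$

### 3.3 Large sample properties

The bounds on the diameter use two more conditions.

**C2:** $E|X|^2\le B$, and $P(|v^\top X^\circ|\ge\lambda|v|)\ge5\lambda$ for all $v\in\mathbb R^p$. If $k<d$, the blocks $X^{(1)}$ and $X^{(2)}$ are independent.

**C3:** The variable $\varepsilon$ has median zero, quantile function $Q$, and a positive $C^1$ density $f$ with $(1+|y|)|f'(y)|\le Af(y)$. For $0<t\le1/2$,
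$$
Q(1-t)-Q(t)\le t^{-\kappa},\qquad Q(1-t/2)-Q(1-t)\ge t^{-\kappa}/A.
$$

**Remark 3.1.** For $k=d$, every law with a finite nonsingular covariance matrix satisfies C2 for some $B$ and $\lambda>0$, by the Paley–Zygmund inequality. A suitably scaled Student variable with $1/\kappa$ degrees of freedom satisfies C3. Condition C3 is used only for lower bounds.

**Theorem 3.1.** *The set (3.1) is honest for all $n$, $N$ and $\tau$. Suppose C1 and C2 hold, and let $\eta\in(0,1)$. There are $C,K,n_0$, depending only on $(d,\kappa,B,\lambda,\alpha,\eta)$, such that for all $n\ge n_0$, $N\ge0$ and $\tau\in[1/2,1)$,*
$$
P\big\{\operatorname{diam}\hat{\mathcal C}\le C\,\omega(R(m/K))\big\}\ge1-\eta.
$$

**Theorem 3.2.** *Let $P_0$ be the law of a location-shift model $Y=v_0^\top X^\circ+\varepsilon$, where $X$ satisfies C2, and $\varepsilon$ satisfies C3 and is independent of $X$. Let $\eta\in(0,1)$. There are positive $c,K,n_0$, depending only on $(d,\kappa,B,\lambda,A,\eta)$, such that for all $n\ge n_0$, $N\ge0$ and $\tau\in[1/2,1)$, every honest set $\mathcal C$ satisfies*
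$$
P_0\big\{\operatorname{diam}\mathcal C\ge c\,\omega(R(Km))\big\}\ge1-2\alpha-\eta.
$$

**Remark 3.2.** The proof of Theorem 3.2 compares two laws, so it also bounds from below the larger error of any point estimator at these laws. Both belong to the parametrized model of Jiang and Yu, with the common basis $(1,Q,\{Q-Q(1-t)\}_+)$, where $t$ depends on the sample sizes. For $\kappa>1/2$ and $N=O(n)$, therefore, no estimator is $\sqrt n$-consistent uniformly over the three-term models in $\mathcal P_\kappa$, even if it is told the basis.

### 3.4 Comparison of supervised and semi-supervised learning

Call $G$ *doubling* if $R(2s)=O(R(s))$ as $s\to\infty$. For a fixed doubling $G$ and $\alpha<1/2$, the two theorems show that the optimal diameter at $P_0$ has order exactly $\omega(R(n+N))$.

**Corollary 3.1.** *Fix $\kappa>1/2$, $\alpha<1/2$, $\tau$, and a law $P_0$ as in Theorem 3.2. If $N=O(n)$, no sequence of honest sets has diameter $O_p(n^{-1/2})$ under $P_0$. If $G$ is doubling, such a sequence exists if and only if*
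$$
\liminf_{n\to\infty}R(n+N)/\sqrt n>0.
$$

The threshold $\sqrt n$ is the same for all $\kappa\in(1/2,1)$. The table gives three cases in the setting of the corollary.

| Law of $X^{(1)}$ | Order of $R(m)$ | Diameter $n^{-1/2}$ is attainable |
|---|---|---|
| Bounded | $1$ | never |
| Gaussian | $\sqrt{\log m}$ | if and only if $\log N\gtrsim n$ |
| Multivariate $t$, $b>2$ degrees of freedom | $m^{1/b}$ | if and only if $N\gtrsim n^{b/2}$ |

For example, with $b=4$ and $\kappa=3/4$, the optimal diameter is $n^{-3/8}$ without unlabeled data and $n^{-1/2}$ with $N=n^2$.

For $\kappa<1/2$ and fixed $\tau$, the order is $n^{-1/2}$ for every $N$. The gain reappears at extreme levels. If $1-\tau\asymp1/n$, then $\omega(R)\asymp n^{-1/2}+n^\kappa/R$. With $t(5)$ errors and covariates and $\kappa=1/5$, honest sets can then shrink to a point if and only if $N/n\to\infty$.

**Remark 3.3.** If $G$ is fixed and $R(s)\to\infty$, then (2.2) forces the slopes of $X^{(1)}$ to be constant in $u$, although those of $X^{(2)}$ may vary. Median regression then has the correct target. The labeled sample cannot establish this to the required accuracy, whereas a large unlabeled sample can. The gain in this section is thus a gain in honest inference. The next section gives a gain in worst-case estimation error.

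## 4. An example in growing dimension

Fix $\kappa\in(1/2,1)$, $\tau\in[2/3,1)$ and $a\in[2\kappa-1,1)$. Put $d=\lfloor n^a\rfloor$ and $L=\sqrt{2\log n}$. For a unit vector $\theta$, let $G_\theta$ be the law $N(0,I_d)$ conditioned on the slab $S_\theta=\{x:|\theta^\top x|\le L\}$. Let $\mathcal Q_n$ consist of all laws in $\mathcal P_\kappa$ whose covariate law is $G_\theta$ for some unknown $\theta$. The target is the whole vector $\beta$. Define
$$
\psi(\delta)=\sigma\max\Big\{1,\frac{\delta}{\sigma L}\Big\}^{2\kappa-1},\qquad
\delta_-=\min\Big\{1,\frac{nd}{m\log n}\Big\},\qquad
\delta_+=\min\Big\{1,\frac{nd\log^2m}{m}\Big\}.
$$

**Theorem 4.1.** *Let $\eta\in(0,1)$. There are an estimator $\hat\beta$ and positive constants $c,C,n_0$, depending only on $(\kappa,\tau,a,\eta)$, such that for all $n\ge n_0$ and $N\ge0$,*
$$
\sup_{P\in\mathcal Q_n}P\{|\hat\beta-\beta|>C\psi(\delta_+)\}\le\eta,\qquad
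\inf_{\tilde\beta}\sup_{P\in\mathcal Q_n}P\{|\tilde\beta-\beta|\ge c\psi(\delta_-)\}\ge\frac12.
$$
*In particular, the minimax rate is $(d/n)^{1-\kappa}(\log n)^{1/2-\kappa}$ when $m\le nd/\log n$, and it is $\sqrt{d/n}$ when $N\ge n^2$. For the remaining $N$, the two bounds differ by at most a power of $\log n$.*

With $\kappa=3/4$ and $d=\lfloor\sqrt n\rfloor$, the rate improves from $n^{-1/8}(\log n)^{-1/4}$ to $n^{-1/4}$. The reason is that the slopes can vary with $u$ only in the direction $\theta$. The labeled covariates are too few to locate this direction, and the unlabeled ones locate it.

## 5. Conclusion

Without a known basis, the slopes in linear extremile regression need not be estimable at rate $n^{-1/2}$. Unlabeled data can then improve the rate although the model is correct. This does not contradict Xu, Witten and Shojaie (2025), because the admissible conditional laws here depend on the support of $X$.

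The gain relies on linearity over the whole support, including the points seen only in the unlabeled sample. Our procedures use the tail bound (2.1), and we have not studied their computation. The case $\kappa=1/2$ is not covered.

## Appendix A. Proofs

The constants $c,C>0$ may change from line to line. The constraints on curves are Borel conditions on $L^1$, so the events and the selections below can be taken universally measurable. We use three standard facts.

**(F1)** For a class of sets of VC dimension $V\ge1$, any $s$ fixed points $z_i$ and independent random signs $e_i$, we have $E\sup_S|\sum_ie_i\mathrm I(z_i\in S)|\le C\sqrt{Vs}$. The expected uniform deviation of an empirical measure on the class is at most $C\sqrt{V/n}$ (Vershynin, 2018, Section 8.3).

**(F2)** With probability at least $1-1/N$, every set of such a class that misses $N\ge2$ i.i.d. points has probability at most $CV\log N/N$ (Haussler and Welzl, 1987).

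**(F3)** Suppose $M\ge16$ laws have parameters at mutual distances at least $2s$, and each has Kullback–Leibler divergence at most $(\log M)/4$ from one common law. Then any estimator errs by at least $s$ with probability at least $1/2$ under one of them (Fano's inequality; see Tsybakov, 2009, Chapter 2).

**Proof of Proposition 2.1.** If $Y_i<q_u(X_i)$ then $U_i<u$, and if $U_i\le u$ then $Y_i\le q_u(X_i)$. Hence
$$
Z_j(\gamma)\le\sup_{H,\ \langle u\rangle\le2t_j}\Big|\frac1n\sum_{i\le n,\,X_i\in H}\{\mathrm I(U_i\le u)-u\}\Big|.
$$
Condition on the covariates and symmetrize. For $u\le2t_j$, only the points with $U_i\le2t_j$ enter the symmetrized sum, and their expected number is $2nt_j$. The sets $H\times(0,u]$ have VC dimension at most $Cp$. For $u\ge1-2t_j$, argue in the same way with $1-U_i$. By (F1) and Jensen's inequality,
$$
E\{Z_j(\gamma)\mid X_1,\dots,X_m\}\le C\sigma\sqrt{t_j}.
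$$

The first sum in (2.4) therefore has conditional mean at most $C\sigma\sum_jt_j^{1-\kappa}\le C\sigma$. Put $s_j=rt_j$ and $s_*=r\sigma^2\rho^2$. The second sum has conditional mean at most
$$
\frac{Cr^\kappa}\rho\sum_je^{-s_j/2}\min\{s_*^{1/2}s_j^{1/2-\kappa},\ s_j^{1-\kappa}\}.
$$
The $s_j$ form a geometric sequence, so the second entry of the minimum bounds this series by $C$. If $\kappa<1/2$, the first entry bounds it by $Cs_*^{1/2}$. If $\kappa>1/2$, splitting the series at $s_j=s_*$ bounds it by $Cs_*^{1-\kappa}$. ∎

**Proof of Proposition 2.2.** Suppose first that $D_j<\lambda t_j/4$, and take $w\in(D_j/\lambda,t_j/4]$. For almost every $u\in I_j$, the inequalities (2.3) at scale $j$ apply to $g$ at level $u$ and to $\gamma$ at levels $u\pm w$.

Let $H=\{x:q_u^g(x)>q_{u+w}(x)\}$, and let $n_H$ be the number of labeled points in it. For these points, $Y_i\le q_{u+w}(X_i)$ implies $Y_i<q_u^g(X_i)$. Thus
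$$
(u+w)n_H-nZ_j(\gamma)\le un_H+nZ_j(g),
$$
which gives $n_H<\lambda n$. In the same way, fewer than $\lambda n$ labeled points have $q^g_u(X_i)<q_{u-w}(X_i)$.

The numbers $W_i=q_{u+w}(X_i)-q_{u-w}(X_i)$ are nonnegative, with mean $\bar W=q_{u+w}(\bar X)-q_{u-w}(\bar X)$. At most $\lambda n$ of them exceed $\bar W/\lambda$. By (a), some index outside these three exceptional sets satisfies
$$
\lambda|\Delta(u)|\le|q_u^g(X_i)-q_u(X_i)|\le W_i\le\bar W/\lambda.
$$
By monotonicity, the integral of $\bar W$ over $u\in[t_j/2,1-t_j/2]$ is at most $2w\{q_{1-t_j/4}(\bar X)-q_{t_j/4}(\bar X)\}$. Using (b) and letting $w\downarrow D_j/\lambda$, we obtain
$$
\int_{I_j}|\Delta|\le Ct_j^{-\kappa}D_j\qquad\text{whenever }D_j<\lambda t_j/4. \tag{A.1}
$$
By (c), this applies to $j=1$.

For every $j$, and almost all $u\in I_j$ and $u'\in I_1$, membership in $\Gamma_\Lambda(\Pi,\rho)$ gives $|\Pi\Delta_1(u)|\le|\Delta(u')|+Ct_j^{-\kappa}/\rho$. Hence
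$$
\int_{I_j}|\Pi\Delta_1|\le C(t_jD_1+t_j^{1-\kappa}/\rho). \tag{A.2}
$$
When (A.1) does not apply, we have $t_j/\rho\le4D_j/\lambda^2$. So (A.1) and (A.2) give (2.7) in all cases. Finally, $J\le2re^{-rt_j/2}$ on $I_j$ and $\sum_jrt_je^{-rt_j/2}\le C$. Summing (2.7) with these weights gives (2.8). ∎

**Proof of Theorem 3.1.**

*Coverage.* We use an Auerbach basis, as in the sensitivity bounds of Langberg and Schulman (2010). The affine functions form a $p$-dimensional subspace of $L^1(G)$. By Auerbach's lemma, it has a basis $\ell_1,\dots,\ell_p$ of unit vectors whose coordinate functionals have norm one. Thus $|\ell(x)|\le\|\ell\|_{L^1(G)}\sum_j|\ell_j(x)|$ for all affine $\ell$ and all $x$.

The function $\ell=q_{1-t}-q_t$ is nonnegative on the support of $G$, so its norm is $\ell(\mu)\le t^{-\kappa}$. Also $E\sum_j|\ell_j(\bar X)|\le p$. By Markov's inequality, (b) holds with $\Lambda=3p/\alpha$ outside an event of probability $\alpha/3$. If (b) holds and $\hat R>0$, then (2.2) gives $\gamma\in\Gamma_{3p/\alpha}(\Pi,\hat R)$. By Proposition 2.1, $\gamma$ violates each of the other two constraints in (3.1) with probability at most $\alpha/3$. This proves honesty.

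*The size of $\hat R$.* Let $v\in\mathbb R^d$ be a unit vector and $W=v^\top(X-\mu)$. By C2,
$$
\tfrac52\lambda^2\le\tfrac12E|W|=EW_+\le\lambda^2+\{B\,P(W>\lambda^2)\}^{1/2}.
$$
Therefore
$$
P(W>\lambda^2)\ge c_0:=\lambda^4/B,\qquad R(s)\ge\lambda^2\ \text{ for }s>1/c_0. \tag{A.3}
$$

Let $m/K>1/c_0$ and $\rho=R(m/K)/2$. Let $x_0$ be one of the points $\mu\pm\rho e_l$, $l\le k$, where $e_l$ is a coordinate vector. Every closed half-space containing $x_0$ contains a set of the form
$$
\{v^{(1)\top}(x-\mu)^{(1)}\ge\rho|v^{(1)}|\}\cap\{v^{(2)\top}(x-\mu)^{(2)}\ge0\}.
$$
By independence of the blocks and (A.3), its probability is at least $c_0K/m$.

Such a point lies in the sample hull with high probability. Hayakawa, Lyons and Oberhauser (2023) prove sharp results of this kind, and the following leave-one-out argument suffices here. Add an independent point $X_{m+1}$. Call a point *essential* if deleting it increases the distance from $x_0$ to the hull of all $m+1$ points. By Carathéodory's theorem at most $p$ points are essential, so $X_{m+1}$ is essential with probability at most $p/(m+1)$.

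Suppose $x_0$ is outside the hull of the first $m$ points, and let $y$ be the nearest point of that hull. Then $X_{m+1}$ is essential whenever $(X_{m+1}-x_0)^\top(x_0-y)\ge0$. It follows that $x_0$ is outside with probability at most $p/(c_0K)$.

Choose $K$ so that $2kp/(c_0K)\le\eta/4$. With probability at least $1-\eta/4$, the hull contains all $2k$ points, and hence contains $\{\mu+\Pi w:|w|\le\rho/\sqrt k\}$. By (A.3), (F1) and Chebyshev's inequality, the following also hold with probability tending to one, uniformly under C2:

- every half-space $\{v^\top(x-\mu)>\lambda^2\}$, $|v|=1$, contains a sample point;
- $|\bar X-\mu|\le\lambda^2/2$;
- condition (a) holds.

The first two statements put $2\bar X-\mu$ in the hull. Taking midpoints gives $\hat R\ge R(m/K)/(4\sqrt k)$.

*The diameter.* With probability at least $1-\eta/2$, the true curve satisfies (b) and the constraints of (3.1) with $\alpha$ replaced by $\min(\alpha,\eta/2)$. Apply Proposition 2.2 with $\rho=\hat R$ and with $\lambda$ reduced to $\lambda^2/(4\sqrt k)$. Condition (c) holds for large $n$, since $D_1\le C\sigma$. By (2.8), every point of $\hat{\mathcal C}$ is within $C\omega(\hat R)\le C'\omega(R(m/K))$ of $\beta^{(1)}$. ∎

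The lower bounds use the following perturbation of the upper tail. Write $d_H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$.

**Lemma A.1.** *Assume C3 and let $0<t\le1/(2r)$. For $z\ge-1/2$, let $F_z$ be the law with quantile function $Q(u)+z\{Q(u)-Q(1-t)\}_+$. Then $d_H^2(F_z,F_{z'})\le Ct(z-z')^2$. The same bound holds for the Kullback–Leibler divergence when $|z|,|z'|\le1/2$. Moreover,*
$$
M_t:=\int_0^1\{Q(u)-Q(1-t)\}_+J(u)\,du\ge\frac{rt^{1-\kappa}}{4A}.
$$

**Proof.** Put $y_t=Q(1-t)\ge0$. The laws $F_z$ agree below $y_t$. Above $y_t$ each has mass $t$ and density
$$
f_z(y)=\frac1{1+z}f\Big(y_t+\frac{y-y_t}{1+z}\Big).
$$
There, C3 gives $|\partial_z\log f_z|\le2(1+A)$. The Fisher information is thus at most $4(1+A)^2t$, which gives the Hellinger bound. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $t(e^{2(1+A)|z-z'|}-1)^2$. Finally, restricting the integral to $u\ge1-t/2$ gives $M_t\ge A^{-1}t^{-\kappa}\{1-(1-t/2)^r\}\ge rt^{1-\kappa}/(4A)$. ∎

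**Proof of Theorem 3.2.** We may take $v_0=0$. It suffices to find $P_1\in\mathcal P_\kappa$ such that $|\beta^{(1)}(P_1)|\ge c\,\omega(R(Km))$ and the laws of the full data under $P_0$ and $P_1$ are within $\eta$ in total variation. An honest set then contains both $0$ and $\beta^{(1)}(P_1)$ with $P_0$-probability at least $1-2\alpha-\eta$. We treat the two terms of (2.5) separately and use the larger.

For the term $\sigma$, keep $G$ and take $Y=c\sigma e_1^\top X+\varepsilon$. The Fisher information for location is at most $A^2$. The squared Hellinger distance between the samples is thus at most $Cc^2$, which is small enough for small $c$.

For the other term, put $K=2/\eta$ and $\rho=R(Km)$. By (A.3), $\rho\ge\lambda^2$ for large $n$. Choose a unit vector $v\in\mathbb R^k\times\{0\}$ with $P\{v^\top(X-\mu)>2\rho\}\le1/(Km)$. Let $G'$ be $G$ conditioned on $v^\top(X-\mu)\le2\rho$, and let $\mu'$ be its mean. For large $n$, C2 shows that $G'$ is not concentrated on a hyperplane, and that
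$$
|\mu'-\mu|\le2\{B/(Km)\}^{1/2}\le\rho,\qquad E_{G'}|X-\mu'|^2\le2B.
$$
For $0<h\le1/(6\rho)$, define $P_1$ by
$$
X\sim G',\qquad Y\mid X=x\ \sim\ F_{z(x)},\qquad z(x)=-h\,v^\top(x-\mu').
$$
On the support of $G'$ we have $z\ge-1/2$. The conditional quantiles are affine in $x$ and equal $Q$ at $\mu'$. Hence $P_1\in\mathcal P_\kappa$, and $|\beta^{(1)}(P_1)|=hM_t$.

Replacing $G$ by $G'$ moves the law of the data by at most $m/(Km)=\eta/2$ in total variation. By Lemma A.1, changing the conditional law then moves it by at most $Ch\sqrt{nt}$. We may therefore take $h=c\min\{1/\rho,(nt)^{-1/2}\}$.

Put $s_*=r\sigma^2\rho^2$. If $\kappa>1/2$, take $t=\min(1,s_*)/(2r)$. Then $nt\le p\rho^2$, and $hM_t\ge c\rho^{-1}r^\kappa\min(1,s_*)^{1-\kappa}$. If $\kappa<1/2$, take $t=1/(2r)$. Then $hM_t\ge c\rho^{-1}r^\kappa\min(1,s_*)^{1/2}$. ∎

**Proof of Corollary 3.1.** Finite variance gives $sP(|X-\mu|>c\sqrt s)\to0$ for every $c>0$, so $R(s)=o(\sqrt s)$. The first claim follows from Theorem 3.2 and (2.6). If $G$ is doubling, then $R(m/K)\asymp R(m)\asymp R(Km)$ for each fixed $K$, and the second claim follows from both theorems. ∎

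**Proof of Theorem 4.1.** Throughout, $n$ is large.

*Two slabs.* Each slab has Gaussian measure at least $1-1/n$. If $\theta$ and $\theta'$ form an angle $\phi\le\pi/2$, then
$$
c\min(\phi,1/L)/n\le G_\theta(S_{\theta'}^c)\le C\phi/n. \tag{A.4}
$$
To see this, write $\theta'^\top x=z_1$ and $\theta^\top x=z_1\cos\phi+z_2\sin\phi$, where $(z_1,z_2)$ is standard normal under the Gaussian measure. The radius of $(z_1,z_2)$ exceeds $L$ with probability $1/n$. At each such radius, the angles belonging to $S_\theta\setminus S_{\theta'}$ have total length at most $2\phi$. This gives the upper bound. For the lower bound, note that $S_\theta\setminus S_{\theta'}$ contains the set $\{L<z_1<L+\min(\phi,1/L),\ -3\le z_2\le-2\}$.

*Upper bound: locating $\theta$.* If $\delta_+=1$, put $\hat\theta=e_1$. Otherwise $N\ge m/2$, and we choose $\hat\theta$ from the unlabeled sample alone, so that $S_{\hat\theta}$ contains that sample. Complements of slabs have VC dimension $O(d)$. By (F2) and (A.4), with probability tending to one, the angle between the lines spanned by $\theta$ and $\hat\theta$ is at most $CLnd\log m/m\le\delta_+$. In either case $\Pi=I-\hat\theta\hat\theta^\top$ then satisfies $|\Pi\theta|\le\delta_+$.

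*Upper bound: the directions orthogonal to $\hat\theta$.* Here $\mu=0$. For $u>u'$, the affine function $q_u-q_{u'}$ is nonnegative on $S_\theta$. So $\gamma_1(u)-\gamma_1(u')$ is a multiple of $\theta$ of length at most $\{\gamma_0(u)-\gamma_0(u')\}/L$, and
$$
0\le q_u(x)-q_{u'}(x)\le2\{\gamma_0(u)-\gamma_0(u')\},\qquad x\in S_\theta. \tag{A.5}
$$
Thus (b) holds with $\Lambda=2$, and $\gamma\in\Gamma_2(I,L)\cap\Gamma_2(\Pi,L/\delta_+)$.

Let $\hat\gamma$ minimize $T=T_{L/\delta_+}$ over this intersection to within $\sigma$. Put $\Delta=\hat\gamma-\gamma$ and $\psi=\psi(\delta_+)$. The symbols $O_p$ below are uniform over $\mathcal Q_n$ and $N$. By Proposition 2.1 and (2.6), $T(\hat\gamma)+T(\gamma)=O_p(\psi)$. Since $\psi\to0$, condition (c) holds with probability tending to one.

The joint law of the labeled covariates has density at most $(1-1/n)^{-n}\le4$ with respect to that of a standard Gaussian sample, and $d/n\to0$. By (F1) and the usual bound on the norm of a Gaussian matrix, with probability tending to one, (a) holds with an absolute constant $\lambda$ and
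$$
\Big\|\frac1n\sum_{i\le n}X_i^\circ X_i^{\circ\top}\Big\|\le C. \tag{A.6}
$$
Apply (2.8) with $(\Pi,L/\delta_+)$ and (2.7) with $(I,L)$. Using the first sum in (2.4) for the latter, we obtain
$$
\int_0^1|\Pi\Delta_1|J+\int_{I_1}|\Delta|+\int_0^1\langle u\rangle^{1/2}|\Delta_1(u)|\,du=O_p(\psi). \tag{A.7}
$$

*Upper bound: the direction $\hat\theta$.* Put $\Psi_g(x,y)=2r\int_{I_1}\{y-q_v^g(x)\}_+\,dv$. Then
$$
E\{\Psi_\gamma(X,Y)\mid X\}=2r\int_{I_1}\int_v^1\{q_u(X)-q_v(X)\}\,du\,dv=\int_0^1q_u(X)J^*(u)\,du,
$$
where $J^*(u)=2r\int_{I_1}\mathrm I(v<u)\,dv-2r(1-u)\mathrm I(u\in I_1)$. This bounded function equals $0$ on $(0,1/4]$ and $r$ on $[3/4,1)$. Since $\tau\ge2/3$ implies $r>3/2$, we have $|J(u)-J^*(u)|\le C\langle u\rangle^{1/2}$. Define
$$
\hat\beta=\Pi\int_0^1\hat\gamma_1J+\hat\theta\hat\theta^\top\Big\{\int_0^1\hat\gamma_1(J-J^*)+\frac1n\sum_{i\le n}X_i\Psi_{\hat\gamma}(X_i,Y_i)\Big\}.
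$$
Put $\zeta=\int_0^1\gamma_1J^*$. By (A.7), it remains to prove that
$$
\frac1n\sum_{i\le n}\hat\theta^\top X_i\,\Psi_{\hat\gamma}(X_i,Y_i)-\hat\theta^\top\zeta=O_p(\psi).
$$

First, by the Cauchy–Schwarz inequality and (A.6), replacing $\hat\gamma$ by $\gamma$ changes the average by at most $C\int_{I_1}|\Delta|=O_p(\psi)$.

Next, (A.5) gives $0\le\Psi_\gamma(X_i,Y_i)\le C(1-U_i)^{-\kappa}$. Condition on $\hat\theta$, and split each summand according to whether $1-U_i\le1/n$. Since $X_i$ and $U_i$ are independent, the first part has absolute mean at most $Cn^{\kappa-1}$, and the second has variance at most $Cn^{2\kappa-1}$. The average therefore differs from its mean by $O_p(n^{\kappa-1})$. As $a\ge2\kappa-1$, we have $n^{\kappa-1}\le\sigma$.

Finally, this mean is $\hat\theta^\top\Sigma\zeta$, where $\Sigma$ is the covariance of $G_\theta$. The variance formula for a truncated normal law gives $\|\Sigma-I\|\le CL/n$. Also $|\zeta|\le C$, because $\zeta=2r\int_{I_1}\int_v^1\{\gamma_1(u)-\gamma_1(v)\}\,du\,dv$. The bias is thus $O(L/n)=O(\sigma)$, and the upper bound is proved.

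*Lower bound.* Choose $M\ge e^{cd}$ unit vectors $w_l\perp e_1$ at mutual distances at least $1/2$. Let $c_1>0$ be a small constant.

Take first $X\sim G_{e_1}$ and $Y=c_1\sigma w_l^\top X+\varepsilon$, where $\varepsilon$ is independent Gaussian noise with a fixed variance small enough for (2.1). The divergence of each sample law from the one with slope zero is at most $Cc_1^2p$. So (F3) gives the lower bound $c\sigma$, which is the claim when $\delta_-\le\sigma L$.

Now let $\delta_->\sigma L$, fix $Q$ satisfying C3, and put
$$
\delta=c_1\delta_-,\qquad\theta_l=\sqrt{1-\delta^2}\,e_1+\delta w_l,\qquad t=\frac1{2r}\Big(\frac{\sigma L}{\delta_-}\Big)^2.
$$
Under $P_l$, let $X\sim G_{\theta_l}$ and $Y\mid X=x\sim F_{z_l(x)}$, where $z_l(x)=\theta_l^\top x/(2L)\in[-1/2,1/2]$. Then $P_l\in\mathcal Q_n$, with slope $\theta_lM_t/(2L)$. By Lemma A.1, these slopes are at mutual distances at least $\delta M_t/(4L)\ge c\psi(\delta_-)$.

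For the common law in (F3), take the covariate density proportional to the standard Gaussian density times $\mathrm I(S_{e_1})+\delta\,\mathrm I(S_{e_1}^c)$. Take the conditional law $F_{z^*(x)}$, where $z^*(x)$ is $e_1^\top x/(2L)$ clipped to $[-1/2,1/2]$.

The likelihood ratio of $G_{\theta_l}$ to this covariate law is at most $1+2\delta/n$ on $S_{e_1}$ and at most $(1+2\delta/n)/\delta$ off it. By (A.4), each covariate contributes at most $C(\delta/n)\log(e/\delta)$ to the divergence. Also $E_l(z_l-z^*)^2\le\delta^2/L^2$. By Lemma A.1, the divergence of the full data is at most
$$
C\Big\{\frac{m\delta}n\log\frac e\delta+\frac{nt\delta^2}{L^2}\Big\}\le C(c_1d+c_1^2p).
$$
Here we used $\delta\ge c_1n^{-1/2}$, so that $\log(e/\delta)\le\log n$. For small $c_1$, (F3) gives the lower bound.

*The special cases.* If $m\le nd/\log n$, then $\delta_-=\delta_+=1$. If $N\ge n^2$, then $\delta_-\le\delta_+\le4\sigma^2\log^2n\le\sigma L$. For $N<n^2$, we have $\delta_+/\delta_-\le C\log^3n$. ∎
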